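# Optimal Auditing for Top-$k$ Allocation with Circuit-Encoded Inputs Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An agency gives a resource to the $k$ highest-scoring of $n$ applicants. Scores depend on self-reported data, and the agency can audit $B\ge1$ applicants and fine each detected liar $c$. Estornell, Das, and Vorobeychik showed that minimizing the incentive to lie is NP-hard, and that computing the minimum $\varepsilon^*$ is #P-hard.

We determine how far these bounds can be raised when features are discrete, the score and prior are given by circuits, and ties are broken by a lottery held before the audits. For every fixed choice of parameters with $(1+c)B<k<n$, both problems are PSPACE-hard. This includes three applicants and one audit, and it holds with either a uniform prior or a linear score. For all other parameters, $\varepsilon^*=0$. The lower bounds concern exact, multiplicative, or exponentially accurate solutions. We match them with a polynomial-space algorithm that achieves exponentially small additive error, and is exact when $c=0$. By contrast, a #P oracle computes $\varepsilon^*$ under threshold allocation.

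## 1 Introduction

Agencies that distribute housing or other assistance often rank applicants using information that they can check only in a few cases. Estornell, Das, and Vorobeychik (2021), henceforth EDV, formulate two problems for such an agency. *Design* asks for an audit policy that minimizes the largest gain from misreporting. *Verification* asks for the value $\varepsilon^*$ of that gain.

When everyone above a score threshold is served, EDV show that auditing suspicious reports uniformly is optimal. When only the top $k$ are served, they obtain no comparable description and conclude that scarcity makes auditing more difficult. Their lower bounds, however, reach the same classes in both settings: NP for design and #P for verification.

To our knowledge, these remain the strongest lower bounds for the model. Later work treats different audit problems:

- Erlanson and Kleiner (2024) optimize allocation and capacity-constrained verification jointly for one-dimensional types.
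- Das, Yu, and Zhang (2026) give efficient algorithms for a continuum of agents with explicitly listed types.
- Ebrahimi and Franceschetti (2026) reduce Densest-$k$-Subgraph to allocating audits across manipulation channels.

The closest barriers in Bayesian mechanism design are the #P-hardness results of Gopalan, Nisan, and Roughgarden (2015) for feasibility of interim allocation rules.

We show that top-$k$ design and verification are both PSPACE-hard for every fixed $(n,k,B,c)$ with $B\ge1$ and $(1+c)B<k<n$. As in EDV's reductions, the score and prior are described succinctly. We use circuits over discrete features, with ties broken by lottery. The following table gives the resulting picture.

| Problem | Lower bound of EDV | Lower bound here | Upper bound |
|---|---|---|---|
| Threshold verification | #P-hard | – | $\mathrm{FP}^{\#\mathrm P}$ |
| Top-$k$ verification | #P-hard | PSPACE-hard | polynomial space |
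| Top-$k$ design | NP-hard | PSPACE-hard | polynomial space |

The last two upper bounds are exact for $c=0$. For $c>0$ they have additive error $2^{-b}$, with $b$ given in unary. We also show that optimal policies need circuits of superpolynomial size unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. The gaps in our instances are exponentially small, so we make no claim about inverse-polynomial additive error.

Succinct encodings often raise complexity (Papadimitriou and Yannakakis 1986), but the first row uses the same encoding. The obstacle to a reduction is that an instance cannot specify which types interact. Any two applicants may compete for an audit, and the ranking rule dictates how strongly. We arrange types so that unwanted interactions cancel, using Prouhet's partition of the integers into sets with equal power sums (see Wright 1959).

Two further ideas are borrowed. Computing in layers of rapidly decreasing magnitude follows Kawamura's (2010) work on differential equations. Certifying optimality through weights and flows comes from the theory of reduced-form auctions (Border 1991; Cai, Daskalakis, and Weinberg 2012; Che, Kim, and Mierendorff 2013).

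## 2 Preliminaries

There are $n$ agents with i.i.d. types $a=(\mathbf x,\mathbf z)$, drawn from a mass function $h$. The principal knows $\mathbf x$, and the agent reports $\mathbf z$. Reports are ranked by a score $f$. The principal audits at most $B$ agents, disqualifies any detected liars, and fines each of them $c\ge0$. The best $k$ remaining agents receive a resource worth $1$.

Features are integers in bounded intervals. Boolean circuits compute $f$ and the numerators of $h$ over a common denominator. The integers $1\le B,k\le n$ are in unary, and $c$ is rational.

EDV do not specify a tie-breaking rule. We use a uniform lottery, drawn after reporting and seen by the principal before auditing. A *scenario* consists of the reports and the lottery. Agent $i$ is a *winner*, written $\alpha_i=1$, if it is in the top $k$ before audits. Otherwise it is a *loser* and $\alpha_i=0$. A policy assigns to each scenario audit probabilities $\phi_i\in[0,1]$ with $\sum_i\phi_i\le B$.

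For $\varepsilon\ge0$, a policy is *$\varepsilon$-BNIC* if no type in the support of $h$ gains more than $\varepsilon$ by lying while the others are truthful. BNIC means $0$-BNIC. The least attainable $\varepsilon$ is $\varepsilon^*$, and a policy attaining it is *optimal*. A lone report outside the support can be audited with certainty, so we consider only supported reports.

**Definition 1 (Temptation and deterrence).** Let $P(a)=\mathbb E[\alpha_i\mid a_i=a]$. Let $a^*$ be the *minimum type* of $a$, a lowest-scoring supported type with the same $\mathbf x$. The *temptation* of $a$ and its *deterrence* for agent $i$ are
$$g(a)=P(a)-P(a^*),\qquad r_{\phi,i}(a)=\mathbb E[(\alpha_i+c)\phi_i\mid a_i=a].$$

A liar who reports $a$ earns $P(a)-r_{\phi,i}(a)$. Hence $\phi$ is $\varepsilon$-BNIC exactly when $r_{\phi,i}(a)\ge g(a)-\varepsilon$ for all $i$ and $a$. Write $r_\phi$ for the average of $r_{\phi,i}$ over $i$. Averaging a policy over permutations of the agents makes every $r_{\phi,i}$ equal to $r_\phi$.

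As EDV observe, $\varepsilon^*=0$ if $k=n$. The same holds if $(1+c)B\ge k$, by auditing winners uniformly. We call the remaining settings, those with $(1+c)B<k<n$, *nontrivial*. The smallest have $n=3$, $k=2$, $B=1$, and $c<1$. Throughout, $\theta=c/(1+c)$.

**Definition 2 (Greedy policy).** Given weights $w(a)\ge0$, the *value* of agent $i$ is $w(a_i)(\alpha_i+c)$. A policy is *greedy* if it maximizes the total audited value in every scenario of positive probability.

Let $V(w)$ be $1/n$ times the expected sum of the $B$ largest values, and put
$$Z=\sum_a h(a)w(a),\qquad \Psi=\sum_a h(a)w(a)g(a)-V(w).$$
The quantity $\operatorname{loss}(\phi)=V(w)-\sum_a h(a)w(a)r_\phi(a)$ is nonnegative and vanishes exactly for greedy policies. For every real $\varepsilon$,
$$\sum_a h(a)w(a)\big(r_\phi(a)-g(a)+\varepsilon\big)=\varepsilon Z-\Psi-\operatorname{loss}(\phi).\tag{1}$$

We also need a classical cancellation lemma. Let $\chi_M(j)$ be the sum of the base-$M$ digits of $j$, modulo $M$.

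**Lemma 1 (Prouhet).** *If $Q$ is a polynomial of degree less than $n$, then the sum of $Q(j)$ over $\{0\le j<M^n:\chi_M(j)=i\}$ does not depend on $i$.*

*Proof.* Let $\rho\ne1$ be an $M$th root of unity. Then
$$\sum_{j<M^n}\rho^{\chi_M(j)}y^j=\prod_{i<n}\ \sum_{e<M}\big(\rho y^{M^i}\big)^e.$$
Each of the $n$ factors vanishes at $y=1$, so $\sum_j\rho^{\chi_M(j)}Q(j)=0$. Fourier inversion modulo $M$ finishes the proof. ∎

## 3 Hardness of Designing Audit Policies

Our lower bounds hold within each of two families of instances.

- **Uniform instances.** Features are binary, the prior is uniform, and $\mathbf z=\mathbf 0$ is a minimum type for every $\mathbf x$.
- **Linear instances.** There is one integer self-reported feature, $f(\mathbf x,z)=z$, and a circuit computing minimum types is supplied.

In both families, finding minimum types is easy.

**Theorem 1.** *Fix a nontrivial $(n,k,B,c)$ and either family.*

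*(a) Given an instance and a report profile, it is PSPACE-hard under many-one reductions to distinguish whether all optimal policies audit agent 1 with probability one or all do so with probability zero.*

*(b) Suppose an oracle $\mathcal O$ fixes a BNIC policy for each instance with $\varepsilon^*=0$ and returns its audit decisions on any given scenario. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathcal O}$.*

*(c) If every instance has an optimal policy computed by a polynomial-size circuit, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer 1973). Rare types represent subformulas, and an optimal policy must give true subformulas priority over false ones. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $(n,k,B,c)$.

### 3.1 Competition for the Last Audit

We describe scores by *positions* in $[0,1]$, with smaller positions ranked ahead. A *background* agent has a uniformly random position. It is an *anchor* if its position is at most a constant $p$, and a *filler* otherwise. Anchors will have first claim on audits, and fillers will need none.

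We first choose $p$ so that the required temptations can be realized. Put
$$W_j(t)=\Pr[\operatorname{Bin}(n-1,t)<j],\qquad \Gamma(t)=\int_0^t\big(W_k(s)-(1+c)W_B(s)\big)\,ds.$$
For $t\ge p$, consider a liar at position $t$ who faces $n-1$ background agents and is audited exactly when fewer than $B$ of them are anchors. Its expected payoff $U_0(t)$ is a polynomial in $t$, and $U_0(p)=\Gamma'(p)$.

**Lemma 2.** *There are dyadic $p,\omega>0$ with $p+3\omega<1$ such that $\Gamma(p)/p$ and all values $U_0(t)$ for $t\in[p,p+3\omega]$ lie in $(0,W_k(p+3\omega))$.*

*Proof.* We have $\Gamma(0)=0$ and $\Gamma(1)=(k-(1+c)B)/n>0$. Let $t_0$ be the largest zero of $\Gamma$ in $[0,1)$. Since $\Gamma$ is a polynomial, both $\Gamma(p)$ and $\Gamma'(p)$ are positive for $p$ slightly above $t_0$.

As $p\downarrow t_0$, the ratio $\Gamma(p)/p$ tends to $0$ if $t_0>0$, and to $-c$ if $t_0=0$. It is therefore below $W_k(p)$ for $p$ close to $t_0$. Also $\Gamma'(p)<W_k(p)$. Fix such a dyadic $p$ and choose $\omega$ by continuity. ∎

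Now place two agents at distinct positions $s,t>p$ among $n-2$ background agents. Consider the event that there are exactly $B-1$ anchors and that the two agents both win or both lose. The expected deterrence supplied by the last audit on this event is
$$K(s,t)=\kappa_1(\max\{s,t\})+\kappa_2(\min\{s,t\}),$$
where
$$\begin{aligned}
\kappa_1(t)&=(1+c)\Pr[B-1\text{ anchors, and at most }k-2\text{ background agents ahead of }t],\\
\kappa_2(t)&=c\,\Pr[B-1\text{ anchors, and at least }k\text{ background agents ahead of }t].
\end{aligned}$$
We use the same formula to define $K(t,t)$. Both $\kappa_i$ are rational polynomials of degree at most $n-2$, and $0\le K\le1+c$.

The function $\kappa_1$ is a positive multiple of
$$\Pr\Big[\operatorname{Bin}\Big(n-B-1,\frac{t-p}{1-p}\Big)\le k-B-1\Big].$$
Since $B<k<n$, its derivative is negative on $(p,1)$. The function $\kappa_2$ is nondecreasing. Thus $\kappa=\kappa_1-\kappa_2$ satisfies $\kappa'\le-\gamma$ on the *window* $[p+\omega,p+2\omega]$, for some rational $\gamma\in(0,1]$.

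### 3.2 Encoding a Formula

Let $F$ be a prenex quantified Boolean formula with $T\ge1$ variables. We build a complete tree of *gates* of height $T$, in which every internal gate has $N=64^n\cdot16^n$ children. Leaves have height $0$.

**Positions.** Let $\delta_T=\omega/(8N)$ and $\delta_{\ell-1}=\delta_\ell/(4N)$. The root is at $p+3\omega/2$. A gate $v$ of height $\ell\ge1$ at position $t_v$ has children at
$$t_v+(2j-3)\delta_\ell,\qquad 0\le j<N.$$
Exactly two children are ahead of their parent.

The *cell* of a gate $v$ of height $\ell$ is the interval of radius $3N\delta_\ell$ around $t_v$. Its children's cells have radius $3\delta_\ell/4$, so they are disjoint, avoid $t_v$, and lie inside the cell of $v$. Consequently, the only gates in the cell of $v$ are $v$ and its descendants. All gates lie in the window.

**Masses.** Choose a power of two $\zeta$ with
$$4(1+c)N^T\zeta\le\gamma\delta_1.\tag{2}$$
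A gate $v$ of height $\ell$ has mass $m_v=m_\ell=\zeta^{\ell+1}$. The total mass $\mu$ is at most $2N^T\zeta$. We take $\zeta$, with polynomially many bits, small enough that $\zeta$ and $\mu$ are below the constants required later.

**Labels.** Let $F_y$ be $F$ with its first variables fixed to the string $y$. A *label* is an expression $X_1\circ X_2$, where $\circ\in\{\wedge,\vee\}$, $X_1$ is $F_{y0}$ or its negation, and $X_2$ is $F_{y1}$ or its negation. By De Morgan's laws, both $F_y$ and $\neg F_y$ are labels when $|y|<T$. Gates of height $\ell<T$ have labels with $|y|=T-1-\ell$. The root has the special label $F\wedge F$.

Write $+1$ for true and $-1$ for false, and let $\sigma_v$ be the truth value of the label of $v$. The *state* of a label is $(o,\xi_1,\xi_2)$, where $o=1$ for $\wedge$, $o=-1$ for $\vee$, and $\xi_i$ is the value of $X_i$. Four of the eight states are true. The group $G=\{\pm1\}^3$ acts on labels by switching the connective and negating either input. On states, this is coordinatewise multiplication.

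Identify the residues modulo $64$ with $G^2$, sending $0$ to the identity. Identify the residues modulo $16$ with $\{1,2\}\times G$, sending $0$ to $(1,\mathrm{id})$ and $1$ to $(2,\mathrm{id})$.

Divide the children of a gate labelled $X_1\circ X_2$ into $64^n$ *runs* of $16^n$ consecutive children, with all indices starting at zero. If $\chi_{64}(i)=(\beta_1,\beta_2)$ and $\chi_{16}(j)=(e,\beta)$, then child $j$ of run $i$ receives the label
$$\beta\beta_e\cdot(\neg X_e).$$
In particular, the two children ahead of the parent are labelled $\neg X_1$ and $\neg X_2$.

Within a run, each state belongs to exactly two residues modulo $16$. Lemma 1 therefore gives the following property.

> **(A)** Assign to each state a polynomial of degree less than $n$. Evaluate at each gate's position the polynomial of its state, and sum over a run. The sum is unchanged if all eight polynomials are replaced by their average. In particular, $\sum_{u\text{ in a run}}\sigma_uQ(t_u)=0$ whenever $\deg Q<n$.

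For a gate $v$, define the *signal* from all gates of smaller height by
$$\Phi_v=\sum_{u:\ \operatorname{height}(u)<\operatorname{height}(v)}m_u\sigma_uK(t_u,t_v).$$
Although this sum may have exponentially many terms, it depends on the formula only through the two inputs of $v$.

**Lemma 3.** *If $v$ has height $\ell\ge1$ and state $(o,\xi_1,\xi_2)$, then*
$$\Phi_v=m_{\ell-1}(\xi_1A_v+\xi_2A_v'),$$
*where $A_v=\kappa(t_v-3\delta_\ell)-\kappa(t_v)$ and $A'_v=\kappa(t_v-\delta_\ell)-\kappa(t_v)$. Moreover, $A_v\ge A'_v\ge\gamma\delta_1$.*

*Proof.* The gates in the sum split into runs. By the cell structure, every such run lies on one side of $t_v$, except the first run of children of $v$. On either side, $K(\cdot,t_v)$ is a polynomial, so these runs contribute zero by (A).

For the exceptional run, write
$$K(s,t_v)=\kappa_1(s)+\kappa_2(t_v)-\mathbf 1[s<t_v]\big(\kappa(s)-\kappa(t_v)\big).$$
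The polynomial part again contributes zero. The last term involves only the first two children, whose signs are $-\xi_1$ and $-\xi_2$. The inequalities follow from $\kappa'\le-\gamma$. ∎

**Thresholds and priorities.** Set
$$\tau_v=\begin{cases}o\,m_{\ell-1}A_v&\text{if }v\text{ has height }\ell\ge1,\\-(2+c)\mu\,\sigma_v&\text{if }v\text{ is a leaf.}\end{cases}$$
The position, label, and threshold of a gate are computable in polynomial time from its path in the tree. This uses truth values only at leaves, where no quantifiers remain.

For the analysis, order the gates as follows: first the true gates by increasing height, then the false gates by decreasing height. Gates of equal sign and height are tied. Let $\psi(u,v)$ be $1$, $-1$, or $0$ according as $u$ precedes, follows, or ties with $v$. If $u$ has smaller height than $v$, then $\psi(u,v)=\sigma_u$.

Give true gates weight $w_v=1$ and false gates weight $w_v=\theta$. Define
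$$e_v=\sum_um_u\psi(u,v)K(t_u,t_v)-\tau_v,\qquad S=\sum_vm_vw_ve_v.$$
Up to scaling, $e_v$ will be the deterrence that $v$ lacks when audits follow this order.

**Lemma 4.** *Every gate satisfies $|e_v|=O(\mu)$ and $\sigma_ve_v\ge\eta$, where $\eta=\gamma\delta_1m_{T-1}/2$.*

*Proof.* The first bound follows from the boundedness of $K$ and $\kappa$. At a leaf, $\sigma_ve_v\ge(2+c)\mu-(1+c)\mu\ge\eta$.

At height $\ell\ge1$, Lemma 3 gives
$$\Phi_v-\tau_v=m_{\ell-1}\big((\xi_1-o)A_v+\xi_2A'_v\big).$$
If $\xi_1=o$, the label has value $\xi_2$. Otherwise it has value $\xi_1$. In both cases, $\sigma_v(\Phi_v-\tau_v)\ge m_{\ell-1}\gamma\delta_1$. By (2), gates of height at least $\ell$ contribute at most
$$2N^Tm_\ell(1+c)\le m_{\ell-1}\gamma\delta_1/2$$
to $e_v$ in absolute value. ∎

We will need to sum polynomials over gates, and this takes polynomial time. Consider a subtree rooted at position $t$. The sum of a polynomial of degree less than $n$ over its gates of a given height is a polynomial in $t$, also of degree less than $n$. It is obtained by adding $N$ shifts of the corresponding polynomial for a child subtree.

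The gates ahead of any given gate form $O(T)$ complete subtrees and $O(T)$ single gates, so we can also sum over those. The same recursion computes $\sum_{u,v}m_um_vK(t_u,t_v)$. Pairs in different child cells, and pairs involving the subtree's root, have a known order, so their contributions factor into single sums.

**Lemma 5.** *In polynomial time one can compute numbers $S_+$ and $\Delta$ such that $S=S_+$ if $F$ is true and $S=S_++\Delta$ if $F$ is false. Here*
$$\Delta=(1-\theta)m_Tm_{T-1}A_{\rm root}>0.$$

*Proof.* An unordered pair $\{u,v\}$ contributes $m_um_vK(t_u,t_v)\psi(u,v)(w_v-w_u)$ to $S$. This is zero for equal signs, and $-(1-\theta)m_um_vK(t_u,t_v)$ for opposite signs. Hence
$$S=\frac{1-\theta}{4}\sum_{u,v}m_um_vK(t_u,t_v)(\sigma_u\sigma_v-1)-\sum_vm_vw_v\tau_v.$$
Up to a computable term that involves no truth values, this equals
$$\sum_vm_v\Big(\frac{1-\theta}{2}\sigma_v\Phi_v-w_v\tau_v\Big)+\frac{1-\theta}{4}\sum_{u,v\text{ of equal height}}m_um_v\sigma_u\sigma_vK(t_u,t_v).\tag{3}$$

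In the first sum, each term is a polynomial in $t_v$ of degree less than $n$, determined by the height and state of $v$. By (A), we may average over states for all gates except the root. Their total is then computable without truth values.

In the second sum, the root's term is constant, and interactions between different runs vanish by (A). The interaction within a run is a polynomial of degree less than $n$ in the run's first position. Its coefficients depend only on the height and on the states of $\beta_1\cdot\neg X_1$ and $\beta_2\cdot\neg X_2$. As $\chi_{64}(i)$ ranges over the residues, this pair takes each of its $64$ values once. By Lemma 1, summing over the runs of one parent replaces these $64$ polynomials by their average. So the second sum is also computable without truth values.

It remains to consider the root's term in the first sum. Both of its inputs equal its output, so $\sigma_v\Phi_v=m_{T-1}(A_v+A'_v)$ in either case. Only $-m_Tw_v\tau_v$ changes, and it is larger by $\Delta$ when $F$ is false. ∎

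### 3.3 The Hard Instances

Fix a computable number $S_0\in[S_+-\Delta,S_++2\Delta]$, to be specified in each application. By Lemmas 4 and 5, $S_0=O(1)$.

Choose a power of two $\lambda$ below a sufficiently small constant times $\min\{\eta,\Delta\}$, such that $p$, $\omega$, and all gate positions are multiples of $\lambda^3$. Polynomially many bits suffice. Put
$$\Lambda=\lambda(1+\mu),\qquad \nu=(n-1)\lambda/2.$$

The known features $\mathbf x$ select one of the following classes.

| Class | Probability | Position |
|---|---|---|
| Anchor | $(1-\Lambda)p$ | $0$ |
| Gate $v$ | $\lambda m_v$ | $t_v$ |
| Sink | $\lambda$ | $p+3\omega$ |
| One filler for each grid interval of length $\lambda^3$ in $[p,1]$ | $(1-\Lambda)\lambda^3$ | its midpoint |

The probabilities are dyadic, so the classes can be consecutive ranges of a uniform bit string $\mathbf x$. Let $\mathbf z$ be an independent uniform bit string with $\Pr[\mathbf z=\mathbf 0]=\lambda^3$.

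The score is minus the position. There is one exception to the table: an anchor, gate, or sink with $\mathbf z=\mathbf0$ occupies a *fallback position* behind the sink, chosen below for its class.

Call anchors, gates, and sinks with $\mathbf z\ne\mathbf 0$ *active*. From now on, these three names refer only to active types. Every other type has temptation zero. For an active class $a$, let $h(a)$ denote its total probability.

**Two queue policies.** Line up the active agents with winners before losers. Within each of these two groups, put anchors first, then sinks, then gates. Audit the first $B$ agents in the queue, or all of them if there are fewer.

The policy $\bar\phi$ orders gates randomly. The policy $\phi^0$ orders them as in Section 3.2. Remaining ties are broken uniformly. Write $\bar r$ and $r^0$ for their deterrence functions.

Extend $w$ by giving anchors and sinks weight $1$ and inactive types weight $0$. The successive values in the queue of $\phi^0$ are
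$$1+c,\qquad \theta(1+c)=c,\qquad c,\qquad \theta c.$$
Thus $\phi^0$ is greedy.

The two policies give the same deterrence to anchors and to sinks. For a gate $v$, we may ignore the event that its opponents include a fallback type or at least two gates and sinks in total, since this has probability $O(\lambda^2)$. With exactly one opposing gate, their order matters only if both win or both lose and there are exactly $B-1$ anchors. Therefore
$$r^0(v)=\bar r(v)-\nu\sum_um_u\psi(u,v)K(t_u,t_v)+O(\lambda^2).\tag{4}$$

**Lemma 6.** *Fallback positions can be chosen, in polynomial time per class, so that*
$$g(a)-\bar r(a)=\begin{cases}-\nu\tau_v+O(\lambda^2)&\text{for a gate }a=v,\\ \lambda+O(\lambda^2)&\text{for the sink},\\ -(\lambda^2+\lambda\nu S_0)/h(a)+O(\lambda^3)&\text{for the anchor.}\end{cases}\tag{5}$$

*Proof.* Let $U(a)=P(a)-\bar r(a)$, so that $g(a)-\bar r(a)=U(a)-P(a^*)$. The value $U(a)$ does not depend on the fallback positions, since they are behind every active agent.

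For the anchor, $U(a)=\Gamma(h(a))/h(a)$ exactly, and $h(a)=p+O(\lambda)$. For a gate or sink at position $t$,
$$U(a)=(1-\Lambda)^{n-1}U_0(t)+(n-1)\lambda\sum_um_uU_1(u,a)+O(\lambda^2).$$
Here $u$ ranges over the gates and the sink, the latter with $m_u=1$. The quantity $U_1(u,a)$ is the payoff under $\bar\phi$ from falsely reporting $a$ against one agent of class $u$ and $n-2$ background agents. It is a fixed polynomial in the two positions, once we specify how the positions compare and which of the two agents are sinks. The summation procedure above therefore computes $U(a)$ within $O(\lambda^2)$.

A fallback at position $t$ wins with probability
$$W_k\big(\Lambda+(1-\Lambda)t\big)+O(\lambda^3),$$
wherever the other fallbacks are. On $[p+3\omega,1]$, the main term is Lipschitz and decreases from $W_k(p+3\omega)-O(\lambda)$ to $0$. By Lemma 2, the value of $P(a^*)$ required by (5) is strictly inside this range. Binary search attains it to the stated accuracy. ∎

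This completes a polynomial-time construction of a circuit for $f$. We can now solve the resulting instance exactly.

**Lemma 7.** *The instance satisfies*
$$\Psi=\lambda\nu(S-S_0)+O(\lambda^3),\qquad \varepsilon^*=\max\{0,\Psi/Z\}.$$

*Proof.* By (4) and (5), $g(v)-r^0(v)=\nu e_v+O(\lambda^2)$ for every gate. Since $\phi^0$ is greedy, $\Psi=\sum_ah(a)w(a)(g(a)-r^0(a))$. The anchor, sink, and gates contribute, respectively,
$$-\lambda^2-\lambda\nu S_0,\qquad \lambda^2,\qquad \lambda\nu S,$$
each up to $O(\lambda^3)$. This proves the first formula.

Put $\varepsilon_0=\Psi/Z$. Since $p/2\le Z\le1$, we have $\varepsilon_0=O(\lambda^2)$. Identity (1) gives $\varepsilon^*\ge\max\{0,\varepsilon_0\}$.

For the reverse inequality, we modify $\phi^0$ until each active class has deterrence exactly $g-\varepsilon_0$. Relative to this target, Lemma 4 and the choice of $\lambda$ show that each true gate has a deficit and each false gate has a surplus, of size $O(\lambda\mu)$. The sink has a deficit of $\lambda+O(\lambda^2)$.

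*Removing surpluses.* For a false gate $v$, consider profiles consisting of:

- one agent of class $v$ and one sink;
- $B-1$ anchors;
- $k-B$ fillers in $(p,p+\omega)$;
- $n-k-1$ fillers behind the sink.

The gate has rank $k$ and is audited. The sink has rank $k+1$ and is not. Both have value $c$, so moving the audit from the gate to the sink preserves greediness.

Given that a specified agent has class $v$, these profiles have probability $\Omega(\lambda)$. Since $\mu$ is small, moving the audit with a suitable probability removes exactly the surplus of $v$. Doing this for all false gates raises the sink's deterrence by $O(\lambda\mu^2)$, so the sink still has a deficit.

*Removing deficits.* For a true gate or the sink, consider profiles consisting of one agent of that class, $B$ anchors, and $n-B-1$ fillers behind the sink. Since $B+1\le k$, this agent wins, but the anchors take all the audits. Its value equals theirs, so moving an audit from a random anchor to it preserves greediness. These profiles have conditional probability $\Omega(1)$, which suffices to remove a deficit of $O(\lambda)$ exactly.

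The modifications concern disjoint sets of profiles. They treat all agents alike and all types in a class alike. The resulting policy is greedy and meets the target at every gate and at the sink.

Apply (1) with $\varepsilon=\varepsilon_0$. The right side is zero, and the only term on the left not already known to vanish is the anchor's. Hence the anchor also meets its target. Inactive types have no temptation, so the policy is $\max\{0,\varepsilon_0\}$-BNIC. ∎

The instance just built is uniform. To obtain a linear instance, replace $\mathbf z$ by the score it produces, shifted and scaled to an integer. Each $\mathbf x$ then has at most two supported scores, with explicit probabilities. Class probabilities, rankings, and temptations are unchanged, so all arguments apply to both families.

*Proof of Theorem 1.* Among the root's children are gates $u$ and $u'$ labelled $F$ and $\neg F$. In a *test profile*, agents 1 and 2 have classes $u$ and $u'$, the next $B-1$ agents are anchors, and the rest are fillers behind the sink. Both gates win. Exactly $B$ agents, the anchors and the true gate, have value $1+c$. All others have value at most $c$.

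(a) Take $S_0=S_+-\Delta$. Lemmas 5 and 7 give $\varepsilon^*=\Psi/Z>0$. By (1), every optimal policy is greedy. On a test profile it therefore audits agent 1 with probability one if $F$ is true, and with probability zero otherwise.

(b) Take $S_0=S_++2\Delta$. Now $\varepsilon^*=0$ whether $F$ is true or false. By (1), every BNIC policy satisfies
$$\operatorname{loss}(\phi)\le-\Psi=O(\lambda^2m_Tm_{T-1}).$$
Sample a scenario conditional on its being a test profile, which can be done efficiently up to negligible error. Answer "true" exactly when agent 1 is audited.

In such a scenario, the audited value is at most $cB$ plus the total audit probability of the $B$ agents of value $1+c$. It thus falls short of the maximum by at least the probability of a wrong answer. Test profiles have probability $\Omega(\lambda^2m_{T-1}^2)$. The error probability is therefore $O(m_T/m_{T-1})=O(\zeta)$, which is below $1/4$.

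(c) Fix a PSPACE language and an input length. The standard reduction gives a polynomial-size quantified formula $\Xi(y)$ that is true exactly for the strings $y$ of that length in the language. Build the instance in (a) from $F=\exists y\,\Xi(y)$.

For every $y$, gates labelled $F_y$ and $\neg F_y$ can be found in polynomial time by descending the tree. The argument in (a) applies to their test profile. An optimal policy for this single instance therefore decides the language on all inputs of the chosen length. ∎

## 4 Verification of the Optimal Incentive

### 4.1 Hardness of Verification

The same instances show that it is hard to decide whether truthfulness is attainable at all.

**Theorem 2.** *Fix a nontrivial $(n,k,B,c)$. Given an instance and $b$ in unary, distinguishing $\varepsilon^*=0$ from $\varepsilon^*\ge2^{-b}$ is PSPACE-hard under many-one reductions. This holds for uniform instances and for linear instances. In particular, approximating $\varepsilon^*$ within any multiplicative factor is PSPACE-hard.*

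*Proof.* Take $S_0=S_++\Delta/2$ and apply Lemmas 5 and 7. If $F$ is true, then $\Psi<0$ and $\varepsilon^*=0$. If $F$ is false, then $\varepsilon^*\ge\Psi\ge\lambda\nu\Delta/4\ge2^{-b}$ for some $b$ polynomial in $|F|$. ∎

### 4.2 Matching Upper Bounds

We now allow $n,k,B,c$ to be part of the input.

**Theorem 3.** *Given a top-$k$ instance and $b$ in unary, one can compute $\varepsilon^*$ within $2^{-b}$ in polynomial space. One can also evaluate, on any scenario, a fixed $(\varepsilon^*+2^{-b})$-BNIC policy in polynomial space. If $c=0$, both tasks can be done exactly.*

We use the fact that a maximum flow with polynomially bounded integer capacities can be computed by uniform circuits of quasi-polynomial size and polylogarithmic depth (Fenner, Gurjar, and Thierauf 2016, using Karp, Upfal, and Wigderson 1986). Such circuits can be evaluated in polylogarithmic space. A minimum cut then follows from reachability in the residual network.

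After padding, this gives deterministic polynomial-space algorithms for flows and cuts in exponentially large networks, provided the capacities have polynomially many bits and are computable in polynomial space.

*Proof.* Trivial settings were solved in Section 2, so assume the setting is nontrivial. The scenario probabilities and temptations are computable in polynomial space by enumeration. They have a common denominator with polynomially many bits.

*The case $c=0$.* Regard $\Pr[\text{scenario}]\,\phi_i$ as flow from a scenario to the type of winner $i$. For a given $\varepsilon$, the constraints $r_\phi\ge g-\varepsilon$ form a flow problem. By max-flow min-cut, it is feasible exactly when
$$\sum_{a\in A}h(a)(g(a)-\varepsilon)\le V(\mathbf 1_A)$$
for every set $A$ of types. Hence $\varepsilon^*$ is a fraction with polynomially many bits. Enumerate these fractions, take the least feasible nonnegative one, compute a flow, and average the policy over permutations of the agents.

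*The case $c>0$.* Since $c<k$, we have $\theta<1-1/(k+1)$. Let $h_0$ be the reciprocal of the prior's denominator. Choose a polynomially bounded $L$ with $\theta^L(2+c)\le2^{-b-1}h_0$. For $\varepsilon\in[0,1]$, let $w$ range over $[\theta^L,1]^{\text{types}}$ and define
$$\begin{aligned}
\operatorname{val}(\varepsilon)&=\min_\phi\max_w\sum_ah(a)w(a)\big(g(a)-\varepsilon-r_\phi(a)\big)\\
&=\max_w\Big(\sum_ah(a)w(a)(g(a)-\varepsilon)-V(w)\Big).
\end{aligned}\tag{6}$$
The equality is the minimax theorem.

If $\varepsilon\ge\varepsilon^*$, then $\operatorname{val}(\varepsilon)\le0$. Conversely, suppose $\operatorname{val}(\varepsilon)\le0$ and take a minimizing policy. Put weight $1$ on its deficits and $\theta^L$ on its surpluses. Each surplus is at most $2+c$, so each deficit is at most $\theta^L(2+c)/h_0\le2^{-b-1}$.

It therefore suffices to find the least nonnegative multiple $\varepsilon$ of $2^{-b-1}$ with $\operatorname{val}(\varepsilon)\le0$, together with a minimizing policy.

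*Computing the weights.* The last objective in (6) is linear on each region cut out by the hyperplanes $w(a)=w(a')$ and $w(a)=\theta w(a')$. At a vertex of a region, every coordinate is linked by such equations to a coordinate equal to $1$ or $\theta^L$. Otherwise a linked group of coordinates could be rescaled in both directions. Thus some maximizer consists of powers of $\theta$.

Encode such weights by $y_{a,j}=\mathbf1[w(a)\ge\theta^j]$. Then $w(a)$ is affine in these bits, and the sum of the $B$ largest values in a scenario is
$$\sum_{j\ge0}\theta^j\min\Big\{B,\sum_iy_{a_i,\,j-1+\alpha_i}\Big\}.$$
Here $y_{a,-1}=0$ and $y_{a,j}=1$ for $j\ge L$, so terms with $j>L$ are constant. For the other terms, use
$$\min\Big\{B,\sum_iy_i\Big\}=\min_{u\in\{0,1\}}\Big(Bu+\sum_iy_i(1-u)\Big).$$
Enforce $y_{a,j}\le y_{a,j+1}$ by a large penalty on $y_{a,j}(1-y_{a,j+1})$. The negated objective now consists of affine terms and nonnegative multiples of terms $y(1-y')$. Minimizing it is a directed minimum-cut problem of the permitted size. This yields $\operatorname{val}(\varepsilon)$ and a maximizer $w$.

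*Computing the policy.* By minimax, some policy forms a saddle point with $w$. The saddle-point conditions are:

- $\phi$ is greedy;
- $r_\phi(a)\ge g(a)-\varepsilon$ whenever $w(a)<1$;
- $r_\phi(a)\le g(a)-\varepsilon$ whenever $w(a)>\theta^L$.

Let $q>0$ be the $B$th largest value in a scenario. Greediness fixes $\phi_i$ for agents whose value differs from $q$, and fixes the sum of $\phi_i$ over the others. For these others, regard $\Pr[\text{scenario}]\,q\,\phi_i$ as flow from the scenario to the type $a_i$.

The flow into $a$ equals $n\,h(a)w(a)r_\phi(a)$ minus a known constant. All conditions thus become lower and upper bounds in a flow problem, which reduces to maximum flow. Solve it and average over permutations of the agents. The computation is deterministic, so its answers on different scenarios belong to one policy. ∎

**Corollary 1.** *Fix $(n,k,B,c)$. If the setting is trivial, then $\varepsilon^*=0$ on every instance. Otherwise, the gap problem of Theorem 2 is PSPACE-complete. If in addition $c=0$, deciding whether a BNIC policy exists is PSPACE-complete.*

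Finally, consider threshold allocation, in which every agent who meets a given score threshold and is not caught lying is served. Here EDV's #P lower bound is already tight under Turing reductions.

**Proposition 1.** *With the same input encoding, threshold verification is in $\mathrm{FP}^{\#\mathrm P}$.*

*Proof.* Let $\pi$ be the probability that a type meets the threshold while its minimum type does not. If $\pi=0$, then $\varepsilon^*=0$. Otherwise, Theorems 2 and 11 of EDV give
$$\varepsilon^*=\max\Big\{0,\ 1-(1+c)\,\mathbb E\min\Big(1,\frac{B}{1+\operatorname{Bin}(n-1,\pi)}\Big)\Big\}.$$
The numerator of $\pi$ counts pairs $(a,j)$ such that $a$ satisfies an NP predicate and $j$ is a positive integer no larger than the numerator of $h(a)$. Counting the strings that satisfy a predicate in the polynomial hierarchy is in $\mathrm{FP}^{\#\mathrm P}$ (Toda and Watanabe 1992). ∎

Consequently, top-$k$ verification has no polynomial-time Turing reduction to threshold verification unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$.

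## 5 Conclusion

For circuit-encoded instances, scarcity moves high-precision verification from #P to PSPACE. Three agents and one audit suffice, and the only fixed parameter settings that escape are those in which truthfulness is always attainable. Design is also PSPACE-hard, and remains so under randomized reductions when the principal is promised that a truthful policy exists.

Two questions remain. For $c>0$, we have shown that exact BNIC feasibility is PSPACE-hard, but our upper bound requires a gap of $2^{-b}$. We do not know whether the exact problem lies in PSPACE. Also, our instances have either a uniform prior or a linear score. We do not know whether PSPACE-hardness persists when the prior is uniform and the score is monotone in every feature.
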